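# THE BEST WEIGHTED MAX NORM FOR RESTRICTED ADDITIVE SCHWARZ METHODS APPLIED TO M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsingular M-matrix $A$, the restricted additive Schwarz (RAS) iteration with exact local solves contracts in every weighted max norm whose weight satisfies $Aw>0$. The infimum $\nu$ of these contraction factors is studied. It is shown to equal the largest spectral radius obtained by combining RAS with a multiplicative coarse correction on an arbitrary set of indices. It is then shown that $\lambda\le 1-\nu\le q\lambda$, where $q$ is the largest number of subdomains sharing an index and $\lambda$ is the eigenvalue of smallest modulus of the matrix preconditioned by the symmetrized variant RASH. This holds whether or not RASH converges. The corresponding factor for the variant with harmonic extension (ASH) lies between $\nu^q$ and $\nu^{1/q}$, whereas no such relation holds for the spectral radii. These bounds are sharp. For symmetric M-matrices it follows that $1-\nu$ is stable under spectral equivalence. If the row sums are also nonnegative, a ratio of local to global capacities determines $1-\nu$ within a factor $4q$.

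**Key words.** restricted additive Schwarz methods, weighted max norms, M-matrices, comparison theorems, coarse corrections, capacity

**AMS subject classifications.** 65F10, 65F35, 65N55, 15B48

## 1. Introduction.

This paper determines, up to the multiplicity of the overlap, the best convergence rate that the weighted max norm theory can certify for the restricted additive Schwarz (RAS) method of Cai and Sarkis [6]. That theory is due to Frommer and Szyld [12]; see also [11, 18]. For a nonsingular M-matrix $A$ they proved that RAS converges. They also proved that more overlap or better local solvers do not increase the norm $\|T_{RAS}\|_w$ of the iteration matrix, for any weight with $Aw>0$. The weight is left free, and so one may ask how well it can be chosen: what is

$$\nu_{RAS}=\inf_{Aw>0}\|T_{RAS}\|_w\ ?$$

The answer involves two objects which play minor roles in [12]. The first is the coarse correction of [12, section 8], an exact solve on a subset of the indices. We show that $\nu_{RAS}$ is exactly the worst spectral radius of the resulting two-level method, when all subsets are allowed.

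The second is the symmetrized preconditioner RASH. It was found less efficient than RAS in [6], and it can diverge [12, Example 6.3]. Nevertheless, $M_{RASH}^{-1}A$ always has a positive eigenvalue $\lambda$ of smallest modulus, and our main result is that

$$\lambda\le 1-\nu_{RAS}\le q\lambda . \tag{1.1}$$

Here $q$ is the largest number of subdomains containing one index. No symmetry, mesh, or regularity of the subdomains is assumed. In particular $\rho(T_{RAS})\le1-\lambda$.

The estimate (1.1) also holds for the corresponding factor $\nu_{ASH}$ of the variant with harmonic extension. For symmetric $A$, RAS and ASH have the same spectrum [12, Theorem 6.1]. For nonsymmetric M-matrices we show that one of them can terminate in two steps while the other is arbitrarily slow. What survives is the sharp relation

$$\nu_{RAS}^{\,q}\le\nu_{ASH}\le\nu_{RAS}^{1/q}. \tag{1.2}$$

The closest quantitative statement in [12] is Theorem 6.5 there, a comparison with damped additive Schwarz. It needs weights that are bounded below on the whole overlapping subdomain, and thus it excludes RAS itself. Later work has related RAS and ASH to the parallel Schwarz method [9, 16], and has given bounds in one dimension [20], for modified methods [5, 13], and for two-level methods with spectral coarse spaces [19]. An obstacle to the usual analysis is that RAS need not contract the energy norm, even for a symmetric M-matrix [15]. For such matrices $\lambda$ is the minimum of a Rayleigh quotient, so (1.1) turns energy estimates into max norm estimates and conversely. Seidman, Schneider, and Arav [21] studied which norms admit comparison theorems for splittings. To our knowledge, the best of these norms has not been determined for RAS, and (1.1) and (1.2) are new.

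All local solves in this paper are exact. Upper bounds for $\nu_{RAS}$ are also upper bounds for $\rho(T_{RAS})$. Lower bounds for $\nu_{RAS}$ apply to the worst two-level method, and in general not to $\rho(T_{RAS})$; see Example 3.2.

Section 2 fixes the notation. Section 3 characterizes the best norm by coarse corrections, for any weak regular splitting of an M-matrix. We prove (1.1) in section 4 and (1.2) in section 5. Section 6 treats symmetric matrices and gives the capacity criterion, and section 7 illustrates the results on a diffusion problem.

## 2. The algebraic setting.

Throughout, $A\in\mathbb R^{n\times n}$ is a nonsingular M-matrix, i.e., its off-diagonal entries are nonpositive and $A^{-1}\ge O$. Inequalities between vectors or matrices are componentwise, and $\mathbf 1$ is the vector of all ones. We use two standard facts [2]. Principal submatrices of $A$ are nonsingular M-matrices. The spectral radius of a nonnegative matrix is an eigenvalue with nonnegative left and right eigenvectors, called Perron vectors.

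Let $S=\{1,\dots,n\}$. For $U\subseteq S$, let $R_U$ be the restriction to the indices in $U$, and put

$$E_U=R_U^TR_U,\qquad G_U=R_U^T(R_UAR_U^T)^{-1}R_U,\qquad H_U=I-G_UA,$$

with $E_\emptyset=G_\emptyset=O$. Thus $H_U$ propagates the error through an exact solve on $U$.

Let $S_{1,0},\dots,S_{p,0}$ be a partition of $S$, and let $S_{i,\delta}\supseteq S_{i,0}$ be arbitrary subsets of $S$. When several values of $\delta$ occur, these sets increase with $\delta$. Let

$$q=\max_{x\in S}|\{i:x\in S_{i,\delta}\}|.$$

We abbreviate $E_i=E_{S_{i,0}}$, $G_i=G_{S_{i,\delta}}$, and $H_i=H_{S_{i,\delta}}$. The three restricted preconditioners are

$$M_{RAS}^{-1}=\sum_{i=1}^pE_iG_i,\qquad M_{ASH}^{-1}=\sum_{i=1}^pG_iE_i,\qquad M_{RASH}^{-1}=\sum_{i=1}^pE_iG_iE_i .$$

We call $w$ *superharmonic* if $Aw\ge0$, and *admissible* if $Aw>0$. Superharmonic vectors are nonnegative, and admissible ones are positive. The next lemma collects known facts. Part (iii) is the least element property of Cottle and Veinott [7].

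LEMMA 2.1. *Let $U\subseteq V\subseteq S$.*

(i) *We have $H_U\ge O$ and $O\le G_U\le G_V$. The vector $H_Uu$ is the unique $y$ with $y=u$ outside $U$ and $Ay=0$ on $U$.*

(ii) *If $w$ is superharmonic, then $H_Uw\le w$.*

(iii) *Every $f\ge0$ has a least superharmonic majorant $\hat f$. It depends continuously on $f$, and $\hat f=H_Wf$ for some $W\subseteq S$ depending on $f$.*

*Proof.* Order the indices so that $U$ comes first. Then

$$H_U=\begin{bmatrix}O&-A_{11}^{-1}A_{12}\\O&I\end{bmatrix}\ge O .$$

Since $G_UAG_V=G_U$, we have $G_V-G_U=H_UG_V\ge O$. This gives (i), and (ii) follows from $G_UAw\ge0$.

Let $\hat f$ be the componentwise infimum of the superharmonic majorants of $f$; large multiples of an admissible vector are such majorants. Each majorant $w$ satisfies $a_{xx}w_x\ge\sum_{y\ne x}|a_{xy}|\hat f_y$, and therefore $A\hat f\ge0$. Let $W=\{x:\hat f_x>f_x\}$. If $(A\hat f)_x>0$ for some $x\in W$, then slightly lowering $\hat f_x$ would give a smaller superharmonic majorant. Hence $A\hat f=0$ on $W$, and $\hat f=H_Wf$ by (i). For any $U$ we have $H_Uf\le H_U\hat f\le\hat f$. Thus $\hat f=\max_UH_Uf$, which is continuous in $f$. ∎

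For $w>0$, the weighted max norm is $\|u\|_w=\max_x|u_x|/w_x$. For $T\ge O$, the operator norm $\|T\|_w$ is the least $r$ with $Tw\le rw$.

DEFINITION 2.2. *For $T\ge O$, let $\nu(T)=\inf\{\|T\|_w:Aw>0\}$.*

Clearly $\rho(T)\le\nu(T)$. Adding a small admissible vector to $w$ shows that

$$\nu(T)\le\|T\|_w\qquad\text{whenever } w>0 \text{ and } Aw\ge0. \tag{2.1}$$

The RAS iteration matrix is $T_{RAS}=I-M_{RAS}^{-1}A=\sum_iE_iH_i\ge O$, and we put $\nu_{RAS}=\nu(T_{RAS})$. Since $M_{RAS}^{-1}$ is nonnegative with positive diagonal, $\|T_{RAS}\|_w<1$ for every admissible $w$.

For ASH we use the residual propagation matrix $\widetilde T_{ASH}=I-AM_{ASH}^{-1}$, which is similar to $T_{ASH}=I-M_{ASH}^{-1}A$. Its transpose is the RAS iteration matrix of $A^T$. We define $\nu_{ASH}$ as the value of $\nu_{RAS}$ for $A^T$. It is the best weighted column sum norm of $\widetilde T_{ASH}$ over weights with $w^TA>0$; cf. [12, Theorem 6.2].

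## 3. The best norm and the worst coarse correction.

In this section we express $\nu$ by spectral radii. Recall that $A=M-N$ is a *weak regular* splitting if $M^{-1}\ge O$ and $T=I-M^{-1}A\ge O$. Following one step of this iteration by a coarse correction on $U$ gives the iteration matrix $H_UT$, as in [12, section 8]. We place no restriction on the size or position of $U$.

THEOREM 3.1. *Let $A=M-N$ be a weak regular splitting of a nonsingular M-matrix, and let $T=I-M^{-1}A$. Then*

$$\nu(T)=\max_{U\subseteq S}\rho(H_UT)=\max_{\bar M}\rho(I-\bar M^{-1}A), \tag{3.1}$$

*where the last maximum is over all weak regular splittings $A=\bar M-\bar N$ with $\bar M^{-1}\ge M^{-1}$.*

*Proof.* Let $w$ be admissible. Since $M^{-1}\ge O$ has no zero row, $Tw<w$. If $B\ge M^{-1}$ and $I-BA\ge O$, then $(I-BA)w\le Tw$. Consequently

$$\rho(I-BA)\le\nu(T)<1, \tag{3.2}$$

and in particular $B$ is nonsingular. The choice $B=M^{-1}+TG_U$ gives $I-BA=TH_U\ge O$, and $\rho(TH_U)=\rho(H_UT)$. It therefore remains to prove that $\nu(T)\le\max_U\rho(H_UT)$.

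Let $\varepsilon>0$ and $T_\varepsilon=T+\varepsilon\mathbf 1\mathbf 1^T$. By Lemma 2.1(iii), the map

$$w\mapsto \widehat{T_\varepsilon w}\,\big/\,\mathbf 1^T\widehat{T_\varepsilon w}$$

takes the simplex $\{w\ge0:\mathbf 1^Tw=1\}$ continuously into itself. Brouwer's theorem gives $w$ and $r>0$ with $\widehat{T_\varepsilon w}=rw$. This $w$ is positive and superharmonic, and $Tw\le rw$. Hence $\nu(T)\le r$ by (2.1). Moreover, $rw=H_WT_\varepsilon w$ for some $W$, so $r\le\max_U\rho(H_UT_\varepsilon)$. Now let $\varepsilon\to0$. ∎

The argument is akin to the minimax theory for families of nonnegative matrices with independently chosen rows [3]. Here the least majorant takes the place of the independent choice.

The comparison theorems of Elsner [10] and Woźnicki [22] deduce $\rho(I-\bar M^{-1}A)\le\rho(T)$ from $\bar M^{-1}\ge M^{-1}$ under an additional sign condition on one of the splittings. Theorem 3.1 gives the exact bound for M-matrices when that condition is dropped. In particular, every upper bound for the spectral radius of weak regular splittings which does not increase with $M^{-1}$ is at least $\nu$.

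If $T$ has a positive superharmonic Perron vector, as assumed in the second part of [12, Theorem 5.2], then $\nu(T)=\rho(T)$. In general the two can be far apart.

*Example 3.2.* Let $0<c<1$, $S_{1,0}=S_{1,\delta}=\{1\}$, $S_{2,0}=\{2\}$, and $S_{2,\delta}=\{1,2\}$. For

$$A=\begin{bmatrix}1&-c\\-c&1\end{bmatrix}\quad\text{we get}\quad T_{RAS}=\begin{bmatrix}0&c\\0&0\end{bmatrix},\qquad H_{\{2\}}T_{RAS}=\begin{bmatrix}0&c\\0&c^2\end{bmatrix}.$$

A positive $w$ is admissible if and only if $c<w_2/w_1<1/c$, and $\|T_{RAS}\|_w=cw_2/w_1$. Thus $\rho(T_{RAS})=0$ and $\nu_{RAS}=c^2$. A coarse correction increases none of the admissible norms, but here it turns a finite iteration into an arbitrarily slow one.

## 4. RASH determines the best norm.

We now estimate $\nu_{RAS}$ from both sides by a single eigenvalue. The iteration matrix of RASH can have negative entries [12, Example 6.3], so Perron–Frobenius theory does not apply to it. Our starting point is that the theory does apply to the *inverse* of the preconditioned matrix. From here on we write $M=M_{RASH}$.

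LEMMA 4.1. *Let $A$ be a nonsingular M-matrix. Then $\sum_iE_iG_iE_i$ is nonsingular, and its inverse $M$ has the following properties:*

(i) $MA^{-1}\ge I$ *and* $A^{-1}M\ge I$.

(ii) *If $z^TA\ge0$, then $z^TMM_{RAS}^{-1}\le qz^T$.*

*Proof.* Fix $i$, and let the subscripts $1$ and $2$ refer to $S_{i,0}$ and $S_{i,\delta}\setminus S_{i,0}$. If the second set is empty, the corresponding terms are omitted. Put

$$C_i=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad X=-A_{12}A_{22}^{-1}\ge O.$$

The Schur complement $C_i$ is nonsingular, and block elimination gives

$$(G_iv)_1=C_i^{-1}(v_1+Xv_2). \tag{4.1}$$

Hence $M$ is the block diagonal matrix with blocks $C_i$.

Let $v\ge0$ and $w=A^{-1}v\ge0$. Put $g_k=A_{k1}w_1+A_{k2}w_2$ for $k=1,2$. These vectors arise from $(Aw)_k$ by dropping nonpositive terms, so $g_k\ge v_k$. Therefore

$$C_iw_1=g_1+Xg_2\ge v_1 .$$

This holds for all $i$ and all $v\ge0$, so $MA^{-1}\ge I$. The RASH matrix of $A^T$ is $M^T$, which gives the other half of (i).

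If $z^TA\ge0$, then $z\ge0$, and dropping nonpositive terms gives $z_1^TA_{12}+z_2^TA_{22}\ge0$. Multiplying by $A_{22}^{-1}\ge O$ we get $z_1^TX\le z_2^T$. By (4.1), for $v\ge0$,

$$z_1^TC_i(G_iv)_1=z_1^Tv_1+z_1^TXv_2\le\sum_{x\in S_{i,\delta}}z_xv_x .$$

Summing over $i$ yields $z^TMM_{RAS}^{-1}v\le qz^Tv$, which is (ii). ∎

By part (i), the number

$$\lambda=1/\rho(A^{-1}M)\in(0,1] \tag{4.2}$$

is an eigenvalue of $M^{-1}A$, and no eigenvalue has smaller modulus. Let $y\ge0$ be a left Perron vector of $A^{-1}M$ and put $z^T=y^TA^{-1}$. Then

$$z^TA=y^T\ge0,\qquad z^TM=\lambda^{-1}y^T\ge0 . \tag{4.3}$$

The next lemma constructs good weights explicitly.

LEMMA 4.2. *Let $0<\theta<\lambda$, let $w^0$ be superharmonic, and put $w=(I-\theta A^{-1}M)^{-1}w^0$. Then*

$$w\ge w^0,\qquad Aw\ge Aw^0,\qquad M^{-1}Aw\ge\theta w,\qquad T_{RAS}w\le(1-\theta)w .$$

*Proof.* We have the convergent series

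$$w=\sum_{k\ge0}(\theta A^{-1}M)^kw^0,\qquad Aw=\sum_{k\ge0}(\theta MA^{-1})^kAw^0 .$$

Their terms are nonnegative by Lemma 4.1(i), which proves the first two inequalities. The third follows from $Aw=\theta Mw+Aw^0$ and $M^{-1}\ge O$. The fourth follows from the third, because $M_{RAS}^{-1}\ge M^{-1}$ and $Aw\ge0$. ∎

We can now prove the main theorem.

THEOREM 4.3. *Let $A$ be a nonsingular M-matrix and let $\lambda$ be given by* (4.2). *Then, for any partition and any overlap,*

$$\lambda\le1-\nu_{RAS}\le q\lambda\qquad\text{and}\qquad\lambda\le1-\nu_{ASH}\le q\lambda . \tag{4.4}$$

*Proof.* Take $w^0$ admissible in Lemma 4.2. Then $w$ is admissible, so $\nu_{RAS}\le1-\theta$ for every $\theta\in(0,\lambda)$.

Conversely, let $w$ be any admissible vector and $r=\|T_{RAS}\|_w$, so that $(1-r)w\le M_{RAS}^{-1}Aw$. Multiply by the nonnegative row vector $z^TM$ of (4.3). Lemma 4.1(ii) gives

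$$(1-r)\lambda^{-1}y^Tw\le z^TMM_{RAS}^{-1}Aw\le qz^TAw=q\,y^Tw .$$

Since $y^Tw>0$, we obtain $1-r\le q\lambda$.

Replacing $A$ by $A^T$ does not change $\lambda$, because $\rho(A^{-T}M^T)=\rho(MA^{-1})=\rho(A^{-1}M)$. This proves the statement for ASH. ∎

The eigenvalue $\lambda$ is monotone in the overlap, with no condition on eigenvectors. This refines the comparison with block Jacobi in [12, Theorem 5.4]. We indicate the overlap by a subscript.

COROLLARY 4.4. *Let $A$ be a nonsingular M-matrix and $\delta\ge\delta'\ge0$. For every $U\subseteq S$, including $U=\emptyset$,*

$$\rho(H_UT_{RAS,\delta})\le1-\lambda_\delta\le1-\lambda_{\delta'}\le1-\lambda_0=\rho(T_{RAS,0}).$$

*For at least one $U$ we have $\rho(H_UT_{RAS,\delta})\ge1-q\lambda_\delta$.*

*Proof.* The statements involving $U$ follow from Theorems 3.1 and 4.3. For $0<\theta<\lambda_{\delta'}$, Lemmas 4.2 and 2.1(i) give an admissible $w$ with $\theta w\le M_{\delta'}^{-1}Aw\le M_\delta^{-1}Aw$. Multiplying by $z^TM_\delta$, with $z$ from (4.3) for the overlap $\delta$, gives $\theta\le\lambda_\delta$. Hence $\lambda_{\delta'}\le\lambda_\delta$. Finally, without overlap RASH and RAS coincide, so $A^{-1}M_0=(I-T_{RAS,0})^{-1}$. This matrix has spectral radius $1/(1-\rho(T_{RAS,0}))$. ∎

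In the divergent example of [12, Example 6.3] one finds $M^{-1}A\mathbf 1=\frac7{27}\mathbf 1$ and $T_{RAS}\mathbf 1=\frac23\mathbf 1$, with $q=2$. There (4.4) reads $\frac7{27}\le\frac9{27}\le\frac{14}{27}$.

The factor $q$ cannot be lowered, even for symmetric matrices. Take $n=p=q$, $S_{i,0}=\{i\}$, $S_{i,\delta}=S$, and $A=I-(c/q)\mathbf 1\mathbf 1^T$ with $0<c<1$. Then $\nu_{RAS}=0$, while $\lambda=1-c+c/q\to1/q$ as $c\to1$. Example 5.3 below shows that both constants in (4.4) are also sharp for slowly converging iterations.

Theorem 4.3 says nothing in favor of RASH as an iteration. Even damping need not make it converge.

*Example 4.5.* Let $\Pi$ be the cyclic shift of order $15$ and $A=I-c\Pi$ with $0<c<1$. Let the sets $S_{i,0}$ be the residue classes modulo $3$, and let $S_{i,\delta}=S$. Then $M^{-1}=\sum_{k\ge0}(c\Pi)^{3k}$, so $A^{-1}M=I+c\Pi+c^2\Pi^2$. This matrix has an eigenvalue with real part $1+c\cos\varphi+c^2\cos2\varphi$, where $\varphi=8\pi/15$. As $c\to1$ this tends to $\cos\varphi\,(1+2\cos\varphi)<0$. Thus, for $c$ near $1$, $M^{-1}A$ has eigenvalues in both the open left and the open right half plane.

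## 5. RAS and ASH for nonsymmetric matrices.

We turn to the question of what remains of the identity $\sigma(T_{RAS})=\sigma(T_{ASH})$ without symmetry. The spectral radii can be at opposite ends of $[0,1)$, already for $q=2$.

*Example 5.1.* Let $A=I-P$, where $p_{12}=p_{23}=p_{34}=p_{41}=c\in(0,1)$ and the other entries of $P\in\mathbb R^{4\times4}$ vanish. Enlarge the sets $\{1\}$, $\{3\}$, $\{2,4\}$ to $\{1,4\}$, $\{2,3\}$, $S$, respectively. The only nonzero entries of $T_{RAS}$ are in positions $(1,2)$ and $(3,4)$, so $T_{RAS}^2=O$. The only nonzero entries of $\widetilde T_{ASH}$ are in positions $(1,3)$ and $(3,1)$, and both equal $c^2$. Hence $\rho(T_{ASH})=c^2$.

By contrast, Theorem 4.3 shows that $1-\nu_{RAS}$ and $1-\nu_{ASH}$ differ by at most a factor $q$. The following result is stronger, and it is also informative for fast iterations.

THEOREM 5.2. *Let $A$ be a nonsingular M-matrix. Then, for any partition and any overlap,*

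$$\nu_{RAS}^{\,q}\le\nu_{ASH}\le\nu_{RAS}^{1/q}. \tag{5.1}$$

*In particular, $\rho(T_{ASH})\le\|T_{RAS}\|_w^{1/q}$ for every admissible $w$.*

*Proof.* It suffices to prove the second inequality in (5.1), since the first is the second applied to $A^T$. Multiplying $A$ by a positive scalar changes neither side, so we may assume $A=I-P$ with $P\ge O$ and $\rho(P)<1$. A *walk* of length $m\ge0$ is a sequence $\gamma=(x_0,\dots,x_m)$ in $S$, and its weight is $P(\gamma)=\prod_{t=1}^mp_{x_{t-1}x_t}$. Let $i(x)$ be the index with $x\in S_{i(x),0}$. We first bound the powers of an iteration matrix by sums over walks, and then estimate these sums.

Along a walk, define sets of subdomain indices by $J_0=\emptyset$ and

$$J_t=\{i\in J_{t-1}:x_t\in S_{i,\delta}\}\cup\{i(x_t)\}. \tag{5.2}$$

Then $x_t\in S_{i,\delta}$ for all $i\in J_t$, and so $|J_t|\le q$. Call $t\ge1$ an *activation* if $i(x_t)\notin J_{t-1}$, and let $a(\gamma)$ be the number of activations.

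By Theorem 3.1 for $A^T$, there is a set $U$ with $\nu_{ASH}=\rho(\widetilde T_{ASH}\widetilde H_U)$, where

$$\widetilde H_U=I-AG_U=(I-E_U)\sum_{m\ge0}(PE_U)^m .$$

An entry of $\widetilde H_U$ is the total weight of the walks with the given endpoints such that $x_0\notin U$ and $x_1,\dots,x_m\in U$. Since $\widetilde T_{ASH}=\sum_i\widetilde H_{S_{i,\delta}}E_i$, its entries have the same description, with $S_{i(x_m),\delta}$ in place of $U$.

An entry of $(\widetilde T_{ASH}\widetilde H_U)^k$ is therefore a sum over walks made of $2k$ consecutive pieces. No walk occurs twice, because the pieces can be recovered backward from its end: each piece starts at the last time, not later than its endpoint, at which the walk is outside the relevant set. Consider a piece belonging to $\widetilde T_{ASH}$ which runs from time $s$ to time $t$, and let $i=i(x_t)$. Since $x_s\notin S_{i,\delta}$, we have $i\notin J_s$, whereas $i\in J_t$. So there is an activation in $(s,t]$. It follows that

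$$\big[(\widetilde T_{ASH}\widetilde H_U)^k\big]_{xy}\le\sum_{\gamma:\,a(\gamma)\ge k}P(\gamma)\qquad\text{for all }x,y. \tag{5.3}$$

Now let $w$ be admissible and $\|T_{RAS}\|_w<r<1$. Choose $c\in(0,1)$ with $Pw\le cw$, and put $f^i=H_iw+(r-\|T_{RAS}\|_w)w>0$. By Lemma 2.1(i),

$$f^i\le rw\ \text{ on }S_{i,0},\qquad f^i\ge w\ \text{ outside }S_{i,\delta},\qquad Pf^i\le f^i\ \text{ on }S_{i,\delta}. \tag{5.4}$$

Fix $0<\alpha<1/q$. For $x\in S$ and $J\subseteq\{1,\dots,p\}$ let

$$\phi(x,J)=w_x\prod_{i\in J}(f^i_x/w_x)^\alpha>0 .$$

Suppose that a walk is at $x$ with set $J$ and moves to $y$, so that (5.2) produces a set $J_y$. Let $a_y=1$ if this step is an activation, and $a_y=0$ otherwise. By (5.4), passing from $\phi(y,J)$ to $\phi(y,J_y)$ removes only factors that are at least $1$, and an activation adds a factor that is at most $r^\alpha$. Thus $r^{-\alpha a_y}\phi(y,J_y)\le\phi(y,J)$. Hölder's inequality and the last part of (5.4) give

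$$\begin{aligned}\sum_yp_{xy}\,r^{-\alpha a_y}\phi(y,J_y)&\le\sum_yp_{xy}\,w_y^{1-\alpha|J|}\prod_{i\in J}(f^i_y)^\alpha\\&\le(Pw)_x^{1-\alpha|J|}\prod_{i\in J}(Pf^i)_x^\alpha\ \le\ c^{1-\alpha q}\phi(x,J).\end{aligned}$$

By induction, the walks of length $m$ starting at $x$ satisfy

$$\sum_\gamma P(\gamma)\,r^{-\alpha a(\gamma)}\phi(x_m,J_m)\le c^{(1-\alpha q)m}w_x .$$

The function $\phi$ has a positive minimum. Summing over $m$ and $x$ therefore shows that $Z=\sum_\gamma P(\gamma)r^{-\alpha a(\gamma)}$, taken over all walks, is finite. The right side of (5.3) is at most $Zr^{\alpha k}$, and hence $\nu_{ASH}\le r^\alpha$. Letting $\alpha\to1/q$ and $r\to\|T_{RAS}\|_w$, and taking the infimum over $w$, completes the proof. ∎

The exponent is exact for every $q$ and every value of $\nu_{RAS}$ in $(0,1)$.

*Example 5.3.* Let $n=p=2q$ and $0<t<1$. Let $A=I-P$, where $p_{q,q+1}=p_{2q,1}=t$, $p_{x,x+1}=1$ for $x\ne q,2q$, and all other entries vanish. Then $\rho(P)=t^{1/q}$. Take $S_{i,0}=\{i\}$, with $S_{i,\delta}=\{i,\dots,q\}$ for $i\le q$ and $S_{i,\delta}=\{i,\dots,2q\}$ for $i>q$. The multiplicity of this covering is $q$.

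Each row of $T_{RAS}$ has one nonzero entry, equal to $t$. Since $A\mathbf 1\ge0$, we get $\nu_{RAS}=t$ from (2.1). Each local matrix is unit upper triangular with $i$ as its first index, so $G_iE_i=E_i$ and $M_{ASH}=M=I$. Hence $\widetilde T_{ASH}=P$, whose left Perron vector is admissible for $A^T$. We obtain

$$\nu_{ASH}=t^{1/q}=\nu_{RAS}^{1/q},\qquad 1-\nu_{ASH}=\lambda,\qquad\frac{1-\nu_{RAS}}{\lambda}=\frac{1-t}{1-t^{1/q}}\to q\quad(t\to1).$$

Together with the transposed example, this shows that all the bounds in (4.4) and (5.1) are sharp.

## 6. Stieltjes matrices: energy and capacity.

In this section $A$ is a symmetric nonsingular M-matrix, i.e., a Stieltjes matrix. It is positive definite, and we write $\|u\|_A^2=u^TAu$. The variational property of the Schur complements $C_i$ gives

$$u^TMu=\sum_{i=1}^p\min\big\{\|y\|_A^2:\ y=u\text{ on }S_{i,0},\ y=0\text{ outside }S_{i,\delta}\big\}, \tag{6.1}$$

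and (4.2) becomes

$$\frac1\lambda=\max_{u\ne0}\frac{u^TMu}{u^TAu}. \tag{6.2}$$

Thus $1/\lambda$ is the relative energy needed to cut a vector off within the overlaps. The first consequence compares max norm rates of two matrices whose entries, and even graphs, may be quite different.

THEOREM 6.1. *Let $A$ and $B$ be Stieltjes matrices with $\alpha\,u^TBu\le u^TAu\le\beta\,u^TBu$ for all $u$, where $\alpha>0$. If the same subdomains are used for both, then*

$$\lambda(A)\ge\frac\alpha\beta\,\lambda(B)\qquad\text{and}\qquad1-\nu_{RAS}(A)\ge\frac{\alpha}{q\beta}\,\big(1-\nu_{RAS}(B)\big).$$

*Proof.* By (6.1), $u^TM(A)u\le\beta\,u^TM(B)u$. Now use (6.2) and Theorem 4.3. ∎

A weighted max norm estimate may hide a large constant if the weight is badly scaled. This can be avoided by adapting the weight to the initial error.

THEOREM 6.2. *Let $A$ be a Stieltjes matrix. For every $e\in\mathbb R^n$ there is a vector $w\ge0$ such that*

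$$\|w\|_A\le2\|e\|_A\qquad\text{and}\qquad|T_{RAS}^ke|\le(1-\lambda/2)^kw\quad\text{for all }k\ge0 .$$

*Proof.* Let $w^0=H_W|e|$ be the least superharmonic majorant of $|e|$. Since $H_W$ is an $A$-orthogonal projection and the off-diagonal entries of $A$ are nonpositive, $\|w^0\|_A\le\|\,|e|\,\|_A\le\|e\|_A$. Take $w$ from Lemma 4.2 with $\theta=\lambda/2$. The matrix $A^{-1}M$ is $A$-self-adjoint with norm $1/\lambda$, so $\|w\|_A\le2\|w^0\|_A$. Finally, $|T_{RAS}^ke|\le T_{RAS}^kw\le(1-\theta)^kw$. ∎

Suppose in addition that $A\mathbf 1\ge0$, so that $A$ describes a grounded electrical network. For $F\subseteq V\subseteq S$ define the capacity

$$\operatorname{cap}_V(F)=\min\big\{\|y\|_A^2:\ y=1\text{ on }F,\ y=0\text{ outside }V\big\}.$$

This is the effective conductance from $F$ to the ground when all nodes outside $V$ are grounded too. Put

$$\Phi=\max_{\emptyset\ne F\subseteq S}\ \frac{\sum_{i=1}^p\operatorname{cap}_{S_{i,\delta}}(F\cap S_{i,0})}{\operatorname{cap}_S(F)} .$$

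The next result is modeled on Maz'ya's isocapacitary estimate for the first Dirichlet eigenvalue [17]; see [14] for graphs. Here the measure of a set is replaced by the sum of its local capacities. The superposition of equilibrium potentials used in the proof is a classical device of potential theory; cf. [1, Ch. 7].

THEOREM 6.3. *Let $A$ be a Stieltjes matrix with $A\mathbf 1\ge0$. Then $\Phi\le1/\lambda\le4\Phi$, and therefore*

$$\frac1{4\Phi}\le1-\nu_{RAS}\le\frac q\Phi .$$

*Proof.* The minimizer defining $\operatorname{cap}_V(F)$ is $h_{F,V}=H_{V\setminus F}E_F\mathbf 1$. By Lemma 2.1, $0\le h_{F,V}\le\mathbf 1$. Hence $Ah_{F,V}\ge A\mathbf 1\ge0$ on $F$, while $Ah_{F,V}=0$ on $V\setminus F$. For every $y$ vanishing outside $V$ we thus have

$$y^TAh_{F,V}=\sum_{x\in F}y_x(Ah_{F,V})_x,\qquad\sum_{x\in F}(Ah_{F,V})_x=\operatorname{cap}_V(F). \tag{6.3}$$

For $u=h_{F,S}$, the $i$th minimum in (6.1) is at least $\operatorname{cap}_{S_{i,\delta}}(F\cap S_{i,0})$. By (6.2), this proves $\Phi\le1/\lambda$.

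For the other bound, let $v\ge0$ be a right Perron vector of $MA^{-1}$ and $u=A^{-1}v$. Then $u\ge0$ and $Mu=\lambda^{-1}Au\ge0$. Let $F_t=\{x:u_x>t\}$, and for $W\subseteq V$ put

$$g_{W,V}=\int_0^\infty h_{F_t\cap W,V}\,dt .$$

This vector vanishes outside $V$, and $g_{W,V}\ge u$ on $W$. For $s\le t$, (6.3) gives $h_{F_s\cap W,V}^TAh_{F_t\cap W,V}=\operatorname{cap}_V(F_t\cap W)$. Therefore

$$\|g_{W,V}\|_A^2=\int_0^\infty2t\operatorname{cap}_V(F_t\cap W)\,dt . \tag{6.4}$$

First take $g=g_{S,S}$. By (6.3) and (6.4),

$$u^TAg\ge\int_0^\infty t\operatorname{cap}_S(F_t)\,dt=\tfrac12\|g\|_A^2,$$

so the Cauchy–Schwarz inequality gives $\|g\|_A\le2\|u\|_A$.

Next take $g^i=g_{S_{i,0},S_{i,\delta}}$, and let $y^i$ be the $i$th minimizer in (6.1). We have $Ay^i=Mu\ge0$ on $S_{i,0}$ and $Ay^i=0$ on $S_{i,\delta}\setminus S_{i,0}$. Since $g^i\ge u=y^i$ on $S_{i,0}$, it follows that $\|y^i\|_A^2\le(g^i)^TAy^i$, and hence $\|y^i\|_A\le\|g^i\|_A$. Using (6.4) and the definition of $\Phi$, we conclude that

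$$\lambda^{-1}\|u\|_A^2=u^TMu\le\sum_i\|g^i\|_A^2\le\Phi\|g\|_A^2\le4\Phi\|u\|_A^2 .$$

The bounds for $\nu_{RAS}$ now follow from Theorem 4.3. ∎

For these matrices and bounded $q$, there is thus only one reason for $\nu_{RAS}$ to be close to $1$: some set of nodes is much more strongly connected to the artificial boundaries of its subdomains than to the true ground.

## 7. A model problem.

We close with a standard setting in which $\lambda$ also gives the correct order of the one-level rate, so that the gap of Example 3.2 does not occur. Let $S=\{1,\dots,L\}^d$, extend vectors by zero to $\mathbb Z^d$, and let

$$u^TAu=\sum_{\{x,y\}}c_{xy}(u_x-u_y)^2,\qquad1\le c_{xy}\le\beta,$$

where the sum is over the edges of $\mathbb Z^d$. Let $L/m\ge2$ be an integer and partition $S$ into cubes $S_{i,0}$ of $m^d$ nodes. Let $S_{i,\delta}$ consist of the nodes of $S$ at graph distance at most $\delta$ from $S_{i,0}$, for an integer $0\le\delta<m$. The two estimates needed are familiar from classical additive Schwarz theory: the small overlap estimate of Dryja and Widlund [8], and a test vector for the converse, in the spirit of [4].

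COROLLARY 7.1. *For this problem there are constants $c,C>0$, depending only on $d$, such that*

$$\frac c\beta\,\frac{m(\delta+1)}{L^2}\le\lambda\le1-\nu_{RAS}\le1-\rho(T_{RAS})\le C\beta\,\frac{m(\delta+1)}{L^2}.$$

*Proof.* Only the outer inequalities remain to be proved. For the first, Theorem 6.1 allows us to assume $c_{xy}=1$. In (6.1) use the vector with components $\chi_i(x)u_x$, where

$$\chi_i(x)=\max\{0,\,1-\operatorname{dist}(x,S_{i,0})/(\delta+1)\}.$$

At most $3^d$ of these functions are nonzero at any node. On the edge from $x$ to its successor in direction $j$, $\chi_i$ changes by at most $1/(\delta+1)$, and it changes only if $x_j$ is within $\delta$ of a multiple of $m$. A segment $\Gamma$ of $m$ consecutive nodes in direction $j$ contains at most $2\delta+1$ such nodes. Each of them satisfies

$$u_x^2\le\frac2m\sum_{y\in\Gamma}u_y^2+2m\sum_{\text{edges }\{y,y'\}\subseteq\Gamma}(u_y-u_{y'})^2 .$$

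Sum over disjoint segments and over the directions, and use $u^Tu\le L^2\|u\|_A^2$. This gives

$$u^TMu\le C\Big(\|u\|_A^2+\frac{m^{-1}u^Tu+m\|u\|_A^2}{\delta+1}\Big)\le\frac{C'L^2}{m(\delta+1)}\|u\|_A^2,$$

and (6.2) proves the first inequality.

For the last one, let $G=\sum_iG_i$, and let $\eta=\min_{\mu\ne0}\mu^TG\mu/\mu^TA^{-1}\mu$ be the smallest eigenvalue of $AG$. The matrix $pI-AG=\sum_iH_i^T$ is nonnegative and has real spectrum. Its right Perron vector $v$ therefore satisfies $Gv=\eta A^{-1}v$. If $y$ is a left Perron vector of $T_{RAS}$, then

$$(1-\rho(T_{RAS}))\,y^TA^{-1}v=y^TM_{RAS}^{-1}v\le y^TGv=\eta\,y^TA^{-1}v .$$

Since $A$ is irreducible, $A^{-1}>O$, and so $1-\rho(T_{RAS})\le\eta$.

Let $\mu$ be the indicator vector of the nodes whose first coordinate is a multiple of $m$. The set $S_{i,\delta}$ meets at most $(3m)^{d-1}$ grid lines in direction $1$. On each of them it contains at most two such nodes, each within $\delta+1$ steps along the line of a point outside $S_{i,\delta}$. Hence $(\mu^Tu)^2\le Cm^{d-1}(\delta+1)\|u\|_A^2$ for $u$ supported in $S_{i,\delta}$, i.e., $\mu^TG_i\mu\le Cm^{d-1}(\delta+1)$. Summing over $i$ gives $\mu^TG\mu\le CL^d(\delta+1)/m$.

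The vector $\psi_x=\prod_j\sin(\pi x_j/(L+1))$ satisfies $\mu^T\psi\ge cL^d/m$ and $\|\psi\|_A^2\le C\beta L^{d-2}$. Therefore

$$\mu^TA^{-1}\mu\ge\frac{(\mu^T\psi)^2}{\|\psi\|_A^2}\ge\frac{c'L^{d+2}}{\beta m^2}.$$

Dividing the two estimates gives the required bound for $\eta$. ∎

By Corollary 4.4, the bound $1-cm(\delta+1)/(\beta L^2)$ on the spectral radius persists if the subdomains are enlarged in any way, or if a multiplicative correction on any set of nodes is added.
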